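# How often are minimum volume intervals nested?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortest intervals of a unimodal density grow with their probability content. This article asks how far the same holds for their empirical counterparts. We take levels bounded away from zero and one, and a unimodal density that is twice continuously differentiable with nonzero slopes near the endpoints. The shortest interval holding $k$ of $n$ observations lies inside the one holding $k+1$ with probability tending to $2-2\log 2\approx0.614$, and the number of observations lost has an explicit limit law. Two intervals at distinct levels are nested with probability tending to one if and only if the difference of the levels is of larger order than $n^{-1/3}$. As a function of the level, the midpoint converges uniformly to a smooth curve, while its quadratic variation converges to two thirds of the integrated inverse curvature of the population criterion. This gives a standard error for the cube root limit. The results hold for independent observations and for a class of exponentially mixing Markov chains. With $n$ replaced by the effective sample size, they also hold for undersmoothed minimum volume predictive regions with the uniform kernel.

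## 1. Introduction

Several statistical procedures report the shortest interval that holds a given fraction of the data. The shorth of Andrews *et al.* (1972) is built on the shortest half, whose midpoint is the least median of squares estimator of location (Rousseeuw, 1984). Polonik and Yao (2000) used a localized version to predict time series. Kim and Pollard (1990) showed that the midpoint converges at the cube root rate to a multiple of Chernoff's (1964) distribution. Seo and Otsu (2013, 2018) took the predictive interval as the prototype for a cube root theory with dependent observations and drifting criteria.

These limit laws concern one level at a time, whereas a forecaster usually reports several. Let $\hat I_k$ be the shortest interval holding $k$ of $n$ observations, and let $\hat\theta_k$ be its midpoint. For a unimodal density $f$, the population intervals $[a(\alpha),b(\alpha)]$ increase with the level $\alpha$. Nothing forces $\hat I_k\subset\hat I_{k+1}$, so a value may be accepted at one level and rejected at a higher one. How often does this happen, and how far does the interval move?

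The length of $\hat I_k$ has been studied as a process in the level by Grübel (1988) and, for general classes of sets, by Einmahl and Mason (1992). Berthet and Einmahl (2022) obtained cube root limits for the sets themselves at a fixed level. These weak limits do not resolve the addition of a single observation, and we know of no earlier answer to either question.

This article shows that, for smooth $f$,

$$P\{\hat I_k\subset\hat I_{k+1}\}\to2-2\log2,\qquad \sum_{\alpha_1\le k/n\le\alpha_2}(\hat\theta_{k+1}-\hat\theta_k)^2\xrightarrow{p}\frac23\int_{\alpha_1}^{\alpha_2}\frac{d\alpha}{f'(a(\alpha))-f'(b(\alpha))}.$$

Thus nesting fails at about 39 percent of all steps, whatever the density. A coarser grid of levels repairs this only when its spacing is of larger order than $n^{-1/3}$. The denominator in the second formula is the curvature in Kim and Pollard's limit, which has to be estimated separately for inference (see, e.g., Cattaneo, Jansson and Nagasawa, 2020). It can therefore be read off the movements of the interval.

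The starting point is that the lengths of the intervals holding $k$ and $k+1$ observations are the valleys and peaks of one alternating random walk. We then use three known ideas. The first is the decomposition of a walk at its minimum (Tanaka, 1989, and Bertoin, 1993). The second is the branching structure of alternating exponential walks (Le Gall, 1989, and Neveu and Pitman, 1989). The third is the use of a linear tilt to count nearly tied minima, familiar in the physics of random potentials (Schulz *et al.*, 1988, and Monthus and Le Doussal, 2004). The marginal law $\tanh^2$, which we find for the increment of the length, was obtained by Calvin and Glynn (1997) for the error of random search for a Brownian maximum.

## 2. Nesting of minimum volume intervals

To treat ordinary and localized samples together, we regard the data as a finite point process $N$ on $\mathbb R$ with ordered points $y_{(1)}\le y_{(2)}\le\cdots$. It is indexed by a deterministic effective sample size $m\to\infty$. Let $\hat I_k$ be any shortest interval of the form $[y_{(i)},y_{(i+k-1)}]$, with midpoint $\hat\theta_k$ and length $\hat L_k$. The number of observations lost at step $k$ is

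$$D_k=N(\hat I_k\setminus\hat I_{k+1}),$$

so nesting means $D_k=0$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(m^{-p})$ for every $p$. Positive constants $c$ and $C$ may change from line to line.

**Assumption F.** *$f$ is a unimodal density with distribution function $F$, and $\mathcal A\subset(0,1)$ is a compact interval. There are disjoint compact intervals $U_-$ and $U_+$ on which $f$ is positive and twice continuously differentiable, with $f'>0$ on $U_-$ and $f'<0$ on $U_+$. For each $\alpha\in\mathcal A$ there are interior points $a=a(\alpha)$ of $U_-$ and $b=b(\alpha)$ of $U_+$ such that $F(b)-F(a)=\alpha$ and $f(a)=f(b)$.*

Then $[a,b]$ is the unique shortest interval of probability $\alpha$. Write $U=U_-\cup U_+$, $q=F^{-1}$, $\theta=(a+b)/2$, and

$$\lambda=f(a),\quad v=f'(a)-f'(b),\quad \kappa_-=\frac{f'(a)}{\lambda^2},\quad\kappa_+=-\frac{f'(b)}{\lambda^2},\quad\kappa=\kappa_-+\kappa_+=\frac v{\lambda^2}.$$

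The implicit function theorem gives

$$\frac{dF(a)}{d\alpha}=-\frac{\kappa_+}\kappa,\qquad\frac{dF(b)}{d\alpha}=\frac{\kappa_-}\kappa.\tag{1}$$

**Definition (Regular sample).** *$N$ is a regular sample from $f$ if the following hold for some $\epsilon\in(0,1/6)$.*

- **(i):** *W.o.p., $\sup_y|N(-\infty,y]-mF(y)|\le m^{2/3-\epsilon}$.*
- **(ii):** *The counting process $y\mapsto N(-\infty,y]$ is adapted to a filtration in which it has a predictable intensity $\Lambda$ on $U$. For every $p\ge1$ there is $C_p$ such that $\|\Lambda(y)-mf(y)\|_p\le C_pm^{2/3-\epsilon}$ for almost every $y\in U$.*

The filtration runs along the values of the observations, not along time. Section 4 verifies the definition in examples. Throughout Sections 2 and 3, Assumption F holds and $N$ is a regular sample from $f$.

An integer $k$ is *admissible* if $k/m\in\mathcal A$, and population quantities are then evaluated at $\alpha=k/m$. A *long range* is a deterministic set $\mathcal K$ of consecutive admissible integers with $|\mathcal K|\ge m^{2/3+\gamma}$ for some fixed $\gamma>0$. Put

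$$\delta=m^{-1/3},\quad\eta=m^{-1/3-\epsilon/2},\quad M=\lceil m^{2/3}\log m\rceil,\quad r_k=\lfloor mF(a)\rfloor,\quad\mu_i=\frac1{mf(q(i/m))}.$$

Shrink $U_\pm$ slightly at both ends, keeping all endpoints $a(\alpha),b(\alpha)$ in their interiors. Let $\mathcal R$ be the set of ranks $i$ for which $q(i/m)$ lies in the smaller intervals. Taylor's theorem gives, for $|j|\le cm$,

$$m\lambda\mu_{r_k+k-1+j}=1+\frac{\kappa_+j}m+O\Big(\frac{j^2}{m^2}+\frac1m\Big),\qquad m\lambda\mu_{r_k+j}=1-\frac{\kappa_-j}m+O\Big(\frac{j^2}{m^2}+\frac1m\Big).\tag{2}$$

We first replace the spacings near the endpoints by independent exponential variables.

**Lemma S.** *(i) On an extended probability space there are variables $\xi_i$, $i\in\mathcal R$, which w.o.p. equal $y_{(i)}-y_{(i-1)}$ for all $i$. The conditional hazard rate of $\xi_i$, given any set of its predecessors, lies everywhere between $(1-C\eta)/\mu_i$ and $(1+C\eta)/\mu_i$.*

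*(ii) W.o.p., for all admissible $k$, the left endpoints of $\hat I_k$ and $\hat I_{k+1}$ have ranks within $M/2$ of $r_k$.*

*Proof.* (i) Let $\tilde\Lambda$ be $\Lambda$ clipped to $[(1-\eta)mf,(1+\eta)mf]$. Keep each point in $U$ with probability $\min\{1,\tilde\Lambda/\Lambda\}$, and add points at rate $(\tilde\Lambda-\Lambda)_+$ from an independent Poisson random measure. The new process has intensity $\tilde\Lambda$ on $U$. It differs from $N$ with probability at most $E\int_U|\Lambda-\tilde\Lambda|$, which is $O(m^{-p})$ for every $p$ by Condition (ii).

Denote its points by $\tilde y_{(i)}$. If $\tilde y_{(i-1)}$ lies in $[q(i/m)-\eta,q(i/m)+\eta]$, let $s$ be its distance to the right end of that interval. Otherwise let $s=0$. Set $\xi_i=\tilde y_{(i)}-\tilde y_{(i-1)}$ if this is less than $s$. If not, let $\xi_i$ be $s$ plus an independent exponential variable with mean $\mu_i$. By Condition (i), w.o.p. the second alternative never occurs.

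The intensity of $\xi_i$ is always $(1+O(\eta))/\mu_i$. Its conditional hazard rate given less information is a weighted average of this intensity, so it obeys the same bounds.

(ii) By Condition (i), w.o.p. $\hat I_k$ has probability at least $\alpha-C\eta$ under $F$ and length at most $b-a+C\eta$. By uniqueness of $[a,b]$ and compactness, its left rank is $r_k+o(m)$ uniformly in $k$.

The integrated hazards $E_i$ of the $\xi_i$ are independent standard exponential variables, and

$$\xi_i=(1+O(\eta))\mu_iE_i.\tag{3}$$

Compare the intervals starting at ranks $r_k+j$ and $r_k$, for $M/2\le|j|\le cm$. By (2), (3) and Bernstein's inequality, w.o.p. their difference in length, multiplied by $m\lambda$, is at least

$$cj^2/m-C\eta|j|-|j|^{1/2}\log m>0.$$

The same argument applies to $k+1$ points. □

Section 3 involves events of probability about $\delta$, so we need a comparison with small relative error.

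**Lemma L.** *Let $\xi_1,\dots,\xi_\ell$ be positive variables whose conditional hazard rates, given their predecessors, lie between $(1\pm\zeta)/\mu_j^*$, where $\zeta\sqrt\ell\le m^{-c}$. Let $\xi_j^*$ be independent exponential variables with means $\mu_j^*$. Then, for every $p$ and uniformly over functions $0\le\phi\le m^C$,*

$$E\phi(\xi)=(1+o(1))E\phi(\xi^*)+O(m^{-p}).$$

*Proof.* Let $L=\prod_jL_j$ be the likelihood ratio, factored into conditional ratios. Under the law of $\xi^*$, $L_j$ has conditional mean one and $|\log L_j|\le2\zeta(1+\xi_j^*/\mu_j^*)$. Expanding the exponential shows first that the conditional mean of $\log L_j$ is $O(\zeta^2)$. It then shows that the conditional mean of $L_j^s$ is at most $\exp(Cs^2\zeta^2)$ for $1\le|s|\le1/(4\zeta)$.

Taking $s=\pm1/(4\zeta\sqrt\ell)$ gives $E\exp\{|\log L|/(4\zeta\sqrt\ell)\}\le C$. Hence $E[(1+L)\mathbb I\{|\log L|>m^{-c/2}\}]=O(m^{-p})$, which implies the claim. □

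Now fix an admissible $k$. Let $A_j$ and $B_j$, $|j|\le M+1$, be independent exponential variables with means $1+\kappa_+j/m$ and $1-\kappa_-j/m$. The *reference walk* is defined for $|j|\le M$ by $V_0=S_0=0$ and

$$V_j-V_{j-1}=A_j-B_j,\qquad S_j-S_{j-1}=B_j,\qquad V_j(u)=V_j-u\delta S_j.$$

The tilt $u$ is needed only in Section 3. Each step rises by $A_j$ and then falls by $B_j$. We call $V_j$ a *valley* and $V_j+A_{j+1}$ a *peak*.

Identify $A_j$ with $m\lambda\xi_{r_k+k-1+j}$ and $B_j$ with $m\lambda\xi_{r_k+j}$. Up to a common constant, the valley and peak with index $j$ are then the rescaled lengths of the intervals that start at rank $r_k+j$ and hold $k$ and $k+1$ points.

For any stretch of the path, its *gap* is the height of its lowest peak above its lowest valley. Its *count* is the number of peaks strictly between these two. By (2) and Lemmas S and L, the law of $(m\lambda(\hat L_{k+1}-\hat L_k),D_k)$ is within $o(1)$ in total variation of the law of the gap and count of the reference walk.

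We next solve the *homogeneous* case, where all $A_j$ and $B_j$ have mean one.

**Lemma E.** *As $\ell\to\infty$, the gap and count of a homogeneous walk with $\ell$ steps converge in law to a pair $(\Delta,D)$ such that*

$$E[z^D;\Delta\in dt]=\frac{2\tanh t\,\operatorname{sech}^2t}{1+\sqrt{1-z}\,\tanh t}\,dt,\qquad t>0,\quad 0\le z\le1.\tag{4}$$

*The convergence is joint with that of the rescaled partial sums of $A_j-1$ and $B_j-1$, whose Brownian limits are independent of $(\Delta,D)$.*

*Proof.* An *excursion* is a path from a valley to the first lower valley. By recurrence, its law $\Pi$ is a probability measure. Read the walk from each end toward its lowest valley, and cut it at the successive record low valleys. Up to null sets, this is a bijection onto the pairs of finite sequences of excursions with $\ell$ steps in total. It carries the law $P_\ell$ of the walk to the corresponding products of $\Pi$.

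Let $e$ consist of the $\nu$ innermost excursions on each side, when they exist, and let $|e|$ be their total number of steps. Deleting them and closing the hole leaves another pair of sequences. Therefore

$$P_\ell\{e\in de,\ \text{remaining path}\in\cdot\,\}=\Pi^{\otimes2\nu}(de)\,\mathbb I\{|e|\le\ell\}\,P_{\ell-|e|}(\cdot).\tag{5}$$

For fixed $\nu$, the law of $e$ thus tends to $\Pi^{\otimes2\nu}$ in total variation. Donsker's theorem applies to the remaining path given $e$, and reinserting $e$ does not change its limit. Peaks outside $e$ lie above the outer end of $e$ on their side, whose height tends to infinity with $\nu$. This proves the joint convergence and independence. The limit pair is computed from independent excursions on both sides of the minimum.

By lack of memory, an excursion ends at a standard exponential distance below its start, independently of its part above the start. On each side, the excursions therefore start at the heights of a unit Poisson process, with higher ones farther from the minimum.

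Regard height as time, and regard the components of an excursion above height $t$ as individuals alive at time $t$. A valley splits an individual in two, and a peak is a death. The density of the turning heights is

$$\exp(-\text{vertical distance travelled above the start})=\exp\Big(-2\int\#\{\text{individuals at }t\}\,dt\Big).$$

This is the density for a population whose members split at rate one and die at rate one. Each side thus carries such a population, with immigration at rate one.

Let $p_j(t)$ be the probability that one side has $j$ individuals at time $t$ and has had no death. Then $p_j'=-(2j+1)p_j+jp_{j-1}$ and $p_j(0)=\mathbb I\{j=0\}$. The solution is

$$p_j(t)=e^{-t}\pi^j,\qquad\pi=\frac{1-e^{-2t}}2=\frac{\tanh t}{1+\tanh t},\qquad\sum_jp_j(t)=\operatorname{sech}t.$$

The gap is the time of the first death on either side. The probability that it occurs in $dt$, to an individual with exactly $j$ others between it and the minimum, is

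$$2\operatorname{sech}t\sum_{i>j}p_i(t)\,dt=2\pi^{j+1}\operatorname{sech}^2t\,dt.$$

The count is then the total number of deaths in the $j$ independent families of those individuals. For one family, its generating function $\chi$ solves $2\chi=z+\chi^2$, so $\chi=1-\sqrt{1-z}$. Multiplying by $\chi^j$ and summing over $j$ gives (4). □

The next lemma restores the drift. Passing to subsequences, we may suppose whenever we take limits that $\kappa_\pm$ converge, and we keep the same symbols for their limits. Let

$$Z(t)=\sqrt2W(t)+\kappa t^2/2,$$

where $W$ is a two-sided standard Brownian motion. A *block* is the stretch of the reference walk on which $\delta^2j$ lies in a given bounded interval.

**Lemma W.** *(i) Let $\Xi=\delta^2\max\{|j|:V_j(u)\le A_1+1/\delta\text{ for some }u\in[0,1]\}$. Then $P\{\Xi>T\}\le Ce^{-cT^3}$.*

*(ii) On any block, the reference and homogeneous laws are mutually contiguous. The process $\delta V_{\lfloor t/\delta^2\rfloor}(u)$ converges weakly to $Z(t)-ut$, uniformly on compact sets of $(t,u)$. Jointly, the gaps and counts of finitely many nonoverlapping blocks converge to independent copies of $(\Delta,D)$, independent of $Z$.*

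*Proof.* (i) For large $T$ and $T\le\delta^2|j|\le2T$, the means of $V_j(0)$ and $V_j(1)$ exceed $cT^2/\delta$, and their variances are at most $CT/\delta^2$. Apply the maximal form of Bernstein's inequality and the exponential tail of $A_1$, and sum over dyadic multiples of $T$. Only $T\le\delta^2M$ need be considered.

(ii) Under the homogeneous law, the claims hold without the parabola by Lemma E. The log likelihood ratio on a block is

$$\sum_j\frac jm\{\kappa_+(A_j-1)-\kappa_-(B_j-1)\}-\frac{\kappa_+^2+\kappa_-^2}2\sum_j\frac{j^2}{m^2}+o_p(1).$$

It converges jointly to the logarithm of a Cameron–Martin density of the two Brownian limits. That density is positive, has mean one, and does not involve the gaps or counts. Le Cam's first and third lemmas give the result. □

The lowest valley and peak have $\delta^2|j|\le\Xi$. Applying Lemma W to a single large block therefore gives part (i) of our first main result.

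**Theorem 1.** *Let Assumption F hold and let $N$ be a regular sample from $f$.*

*(i) Along any sequence of admissible $k$, $(m\lambda(\hat L_{k+1}-\hat L_k),D_k)\xrightarrow{d}(\Delta,D)$, with the law (4). In particular,*

$$P\{\hat I_k\subset\hat I_{k+1}\}\to\int_0^1\frac{2w}{1+w}\,dw=2-2\log2.$$

*(ii) For any long range $\mathcal K$, the fraction of $k\in\mathcal K$ with $\hat I_k\subset\hat I_{k+1}$ converges in probability to $2-2\log2$.*

*Proof of (ii).* By Lemma S, $D_k$ is w.o.p. a function of the spacings within $M+1$ ranks of $r_k$ and $r_k+k-1$. By (1), these sets of ranks are disjoint for $k$ and $k'$ when $|k-k'|\ge CM$. Lemma L, applied to their union, shows that the two indicators then have covariance $o(1)$ uniformly. Since $M/|\mathcal K|\to0$, Chebyshev's inequality completes the proof. □

The marginal laws in (4) are

$$P\{\Delta\le t\}=\tanh^2t,\qquad Ez^D=\frac{2\{\sqrt{1-z}-\log(1+\sqrt{1-z})\}}{1-z}.$$

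By Karamata's Tauberian theorem, $P\{D>j\}\sim2/(3\sqrt{\pi j})$, where $\pi$ now has its usual meaning. The limiting number of lost observations has infinite mean.

One might hope to restore nesting by skipping a slowly growing number of levels. The next theorem shows how many must be skipped.

**Theorem 2.** *Under the conditions of Theorem 1, let $k<k'$ be admissible. Then $P\{\hat I_k\subset\hat I_{k'}\}\to1$ if and only if $(k'-k)/m^{2/3}\to\infty$.*

*Proof.* By Lemma W(i), the endpoints have ranks $mF(a)+O_p(m^{2/3})$ and $mF(b)+O_p(m^{2/3})$. Sufficiency follows from (1).

For necessity, take a subsequence on which $d=k'-k=O(m^{2/3})$, and on which $d$ is constant or tends to infinity. Choose $T\ge1$ such that the block $[-T,T]$ has at least $12d$ steps, and let $i$ be the index of its lowest valley. Intervals holding $k'$ points have rescaled lengths

$$G_j=V_j+A_{j+1}+\cdots+A_{j+d}.$$

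They contain the interval of $k$ points with index $i$ exactly when $i-d\le j\le i$.

Work first under the homogeneous law. In (5), the $2\nu$ inner excursions form two independent walks, each stopped at its $\nu$th record low. Let $j_0$ be the index at which the left one starts. We exhibit an event, with probability bounded away from zero, on which each has between $2d$ and $3d$ steps and

$$G_{j_0}<\min_{i-d\le j\le i}G_j.\tag{6}$$

If $d$ is constant, take $\nu=2d$. Require each excursion to be a single step with net descent less than $1/(8d)$. Require $A_j<1/4$ in the first $d$ steps on the left and $A_j>1$ in all the others. Then $G_{j_0}-V_i<(1+d)/4$, whereas the right side of (6) exceeds $V_i+d$.

If $d\to\infty$, take $\nu=\lceil\sqrt d\rceil$. Require the following of each walk, run for $3d$ steps without stopping:

- its valleys stay within $\sqrt d/2$ of zero for $2d$ steps and end below $-2\sqrt d$;
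- the partial sum of $A_j-1$ is below $-5\sqrt d$ after $d$ steps, and oscillates by less than $\sqrt d$ during the next $2d$ steps.

The two coordinates converge to a nondegenerate planar Brownian motion, so this event has positive limiting probability. With probability tending to one, the $\nu$th record low has depth between $\sqrt d/2$ and $2\sqrt d$. On our event it then occurs between steps $2d$ and $3d$. The left side of (6) is at most $V_i+d-3\sqrt d$, and the right side is at least $V_i+d-2\sqrt d$.

By (5), the remaining path is a homogeneous walk with at least half the steps of the block. With probability bounded away from zero, both ends of the block therefore also lie at least $1/\delta$ above $V_i$. By contiguity, the combined event has probability bounded away from zero under the reference law too.

The steps outside the block are independent of it. Read outward, they dominate independent steps $(1+s)E-(1-s)E'$, where $s=c\delta$ and $E,E'$ are standard exponential. For the walk with these steps, the exponential martingale and the exponential undershoot give the classical ruin formula

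$$P\{\text{it ever falls below }-x\}=\frac{1-s}{1+s}\exp\Big(-\frac{2sx}{1-s^2}\Big),\qquad x\ge0.\tag{7}$$

Taking $x=1/\delta$ shows that, with probability bounded away from zero, (6) holds and $i$ is the lowest valley of the whole reference walk. By Lemmas S and L, $P\{\hat I_k\not\subset\hat I_{k'}\}$ is bounded away from zero. □

## 3. Quadratic variation across levels

By Lemma S, w.o.p. $\hat\theta_k-\theta(k/m)=O(m^{-1/3}\log m)$ uniformly over admissible $k$. This section studies the squared increments of $\hat\theta_k$. They are dominated by rare jumps of size about $\delta$, which Theorem 1 does not see. We make these jumps visible by averaging over the tilt.

For the tilted reference walk, let $i(u)$ minimize $V_j(u)$, let $i'(u)$ minimize $V_j(u)+A_{j+1}$, and let $\Delta(u)$ be the gap. Both indices are nondecreasing in $u$, because $S_j$ increases with $j$. Let $\mathcal V$ be the set of indices that minimize $V_j(u)$ for some $u\in[0,1]$.

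Call a block *$H$-stable* if its own lowest valley has the same index for all $|u|\le H$. The heights of its valleys above the lowest are then nonnegative affine functions on $[-H,H]$. Hence the gap of an $H$-stable block $\mathcal B$ satisfies

$$|\Delta^{\mathcal B}(u)-\Delta^{\mathcal B}(0)|\le\Delta^{\mathcal B}(0)/H,\qquad0\le u\le1\le H.\tag{8}$$

**Lemma 1.** *(i) $\sup_{0\le u\le1}\Delta(u)$ is bounded in $L_p$ for every $p$.*

*(ii) Fix $T,H\ge1$ and divide $[-T,T]$ into blocks of length $\rho$. The probability that some block meets $\mathcal V$ and is not $H$-stable tends to zero as first $m\to\infty$ and then $\rho\to0$.*

*Proof.* Let $1\le T\le\frac12\log m$, and take a stretch with indices $|j|\le T\delta^{-2}+1$. Let $x$ be the larger of the oscillations of $V_j(0)$ and $V_j(1)$ on it. We claim that

$$P\{\text{the stretch meets }\mathcal V\mid\text{its steps}\}\le CT^2\delta^2(1+x)^2.\tag{9}$$

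If the stretch meets $\mathcal V$, then $V_j(0)$ never falls by more than $x$ from its value at the right end as we move right. The same holds for $V_j(1)$ as we move left from the left end. Given $x$, these two events are independent.

On either side, the first $\ell=\lfloor\delta^{-2}\rfloor$ outward steps are dominated by those in (7), with $s=C_0T\delta$. For large $C_0$, the Hájek–Rényi inequality shows that this dominating walk stays positive from step $\ell$ onward with probability at least $1/2$. By Harris's inequality, that event is positively correlated with staying above $-x$ for the first $\ell$ steps. The latter event therefore has probability at most twice that of staying above $-x$ forever, which is at most $Cs(1+x)$ by (7). This proves (9).

(i) Applying (9) to single steps gives

$$E\sum_{|j|\le T/\delta^2}A_{j+1}^{2p}\,\mathbb I\{j\in\mathcal V\}\le C_pT^3.$$

Now $\Delta(u)\le A_{i(u)+1}$. Split according to $T-1\le\Xi<T$, and use the Cauchy–Schwarz inequality and Lemma W(i). The resulting series in $T$ converges. The event $\Xi\ge\frac12\log m-1$ contributes $o(1)$.

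(ii) We use the cyclic argument of Baxter (1961). Take a homogeneous walk with $\ell$ steps, and multiply its descents by $1+s$. If its lowest valley changes within $|s|\le\sigma<1$, then two valleys, say $j$ and $j+d$, are both lowest for one such $s$. In that case $1+s$ is the ratio of the sums of the rises and falls between them. This ratio of independent gamma variables lies within $\sigma$ of one with probability at most $C\sigma\sqrt d$.

Given the ratio, the intermediate valleys are all higher with probability $1/d$, by cyclic symmetry. The outer valleys are all higher with the probability that a tilted walk of $\ell-d$ steps has its minimum at $j$. These last probabilities sum to one over $j$. So a change has probability at most $\sum_{d\le\ell}C\sigma d^{-1/2}\le C\sigma\sqrt\ell$.

On a block of length $\rho$, the reference and homogeneous laws are at Hellinger distance at most $CT\sqrt\rho$. The block is thus unstable with probability at most $C(H+T)\sqrt\rho$. For large $m$, its oscillation satisfies $\|\delta^2(1+x)^2\|_2\le C_T\rho$. Sum (9) over the $2T/\rho$ blocks and apply the Cauchy–Schwarz inequality. The probability in question is at most $C_{T,H}\rho^{1/4}$. □

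Let $\hat a_k$ be the left endpoint of $\hat I_k$, and set $J_k=m\min\{(\hat a_{k+1}-\hat a_k)^2,1\}$. The truncation is inactive w.o.p.

**Lemma Q.** *$EJ_k=2/(3v)+o(1)$ uniformly over admissible $k$.*

*Proof.* *Step 1: averaging over the tilt.* For $u\in[0,1]$, center the window of ranks at $r_k-\lfloor u/(\kappa\delta^2)\rfloor$ instead of $r_k$. It still contains both minimizers w.o.p. Divide the rescaled spacings by $1-u\delta\kappa_+/\kappa$. By (2), their nominal means are then those of $A_j$ and $(1+u\delta)B_j$, up to factors $1+O(\eta)$. These are the steps of $V_j(u)$. Lemmas S and L give, uniformly in $u$,

$$\lambda^2EJ_k=(1+o(1))\,m^{-1}E(S_{i(u)}-S_{i'(u)})^2+o(1).$$

Put $g(u)=\delta^2(S_{i(u)}-S_{i'(u)})$. The function $\Delta(u)$ is continuous and piecewise linear, with derivative $g(u)/\delta$. Integrating over $u$ yields

$$\lambda^2EJ_k=(1+o(1))EQ_m+o(1),\qquad Q_m=\int_0^1g(u)\,d\Delta(u).\tag{10}$$

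*Step 2: uniform integrability.* The function $g$ is the difference of two monotone functions. Integration by parts over any open interval $O\subset[0,1]$ gives

$$0\le\int_Og\,d\Delta\le4\sup_{0\le u\le 1}\Delta(u)\cdot\operatorname{diam}\{\delta^2S_{i(u)},\ \delta^2S_{i'(u)}:u\in O\}.\tag{11}$$

The diameter is at most $2\Xi\max_{j\ne0}|S_j/j|$. It is bounded in every $L_p$ by Lemma W(i) and the maximal inequality for averages. By Lemma 1(i), $Q_m$ is uniformly integrable.

*Step 3: the limiting minimizers.* Almost surely, only finitely many points minimize $Z(t)-ut$ for some $u\in[0,1]$ (Groeneboom, 1989). This also follows from the proof of (9) applied to $Z$: the expected number of blocks in $[-T,T]$ containing such a point stays bounded as $\rho\to0$.

No $u$ has three minimizers. Indeed, take three separated compact intervals with rational endpoints. The tilt at which the minima over the first two agree is determined by the increments up to the end of the second. The minimum over the third involves a further independent Gaussian increment, so it agrees with probability zero.

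The minimizers at $u=0$ and $u=1$ are unique. There are thus points $t_0<\cdots<t_R$ and tilts $0<u_1<\cdots<u_R<1$ such that the minimizer passes from $t_{j-1}$ to $t_j$ at $u_j$, and is otherwise unique. Completing the square shows that $t_R$ has the law of $t_0+1/\kappa$. Hence

$$E(t_R-t_0)=1/\kappa.\tag{12}$$

*Step 4: the limit of $Q_m$.* Fix $H$, and divide $[-T,T]$ into blocks of length $\rho$. By Skorokhod's representation, take the convergence in Lemma W(ii) to be almost sure, together with $\delta^2S_{\lfloor t/\delta^2\rfloor}\to t$ and $\delta\max_jA_j\to0$.

Consider the event that $\Xi<T$, that all blocks meeting $\mathcal V$ are $H$-stable, and that $t_0,\dots,t_R$ lie in the interiors of distinct blocks $\mathcal B_0,\dots,\mathcal B_R$. Choosing $T$ large and then $\rho$ small makes its probability arbitrarily close to one for large $m$. We work on this event.

By uniform convergence, $\delta^2i(u)$ and $\delta^2i'(u)$ stay within $o(1)$ of $\{t_0,\dots,t_R\}$. Being monotone, they pass from the vicinity of $t_{j-1}$ to that of $t_j$ at single tilts $u_{j,m}$ and $u'_{j,m}$, both tending to $u_j$. Outside the intervals between such pairs, the contribution to $Q_m$ is $o_p(1)$ by (11). Between $u_{j,m}$ and $u'_{j,m}$, the function $g$ has constant sign and absolute value $t_j-t_{j-1}+o(1)$. That interval contributes

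$$(t_j-t_{j-1}+o(1))\,|\Delta(u'_{j,m})-\Delta(u_{j,m})|.$$

At $u_{j,m}$, the lowest valleys of $\mathcal B_{j-1}$ and $\mathcal B_j$ are level, so $\Delta$ is the smaller of the two block gaps. At $u'_{j,m}$, their lowest peaks are level, so $\Delta$ is the larger. By (8), the absolute difference above equals $|\Delta^{\mathcal B_j}(0)-\Delta^{\mathcal B_{j-1}}(0)|$, up to an error of at most $\{\Delta^{\mathcal B_j}(0)+\Delta^{\mathcal B_{j-1}}(0)\}/H$.

The blocks $\mathcal B_j$ are determined by $Z$, and the limiting block gaps are independent of $Z$. By (12), the total error has mean $O(1/H)$ in the limit. Since $H$ is arbitrary,

$$Q_m\xrightarrow{d}\sum_{j=1}^R(t_j-t_{j-1})\,|\Delta_j-\Delta_{j-1}|,$$

where the $\Delta_j$ are independent copies of $\Delta$, independent of $Z$. Finally,

$$E|\Delta_1-\Delta_0|=2\int_0^\infty\tanh^2t\,\operatorname{sech}^2t\,dt=\frac23.$$

Step 2 and (12) give $EQ_m\to2/(3\kappa)$. Since $\kappa\lambda^2=v$, the claim follows from (10). □

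To pass from means to sums, we must control jumps at nearby levels. We do so by tilting the two levels separately.

**Lemma V.** *For each $\gamma>0$ and $C_1>0$, all large $m$, and all admissible $k,k'$ with $|k-k'|\le C_1M$,*

$$EJ_kJ_{k'}\le\frac{m^{3\gamma}M}{1+|k-k'|}.$$

*Proof.* For $k=k'$, use Lemma Q and the bound $J_k\le CM^2/m$, which holds w.o.p. So let $d=k'-k\ge1$. Choose a window $|j|\le M'=\lceil CM\rceil$ around $r_k$ that w.o.p. contains the minimizers for $k$, $k+1$, $k'$ and $k'+1$. For a function $V$ on this window, let

$$\omega(V,\tau)=\operatorname{diam}\{j:V_j\le\min V+\tau\}.$$

We first prove the deterministic bound

$$\int_{\mathbb R}\omega\big((V_j+sj)_j,\tau\big)^2ds\le C\tau M\log m.\tag{13}$$

Let $\iota(s)$ minimize $V_j+sj$. It is nonincreasing, with total variation at most $2M'$. If $j_1<j_2$ are both within $\tau$ of the minimum at $s$, then $\iota(s+t)\le j_1+\tau/t$ and $\iota(s-t)\ge j_2-\tau/t$ for $t>0$. So a diameter of at least $x$ forces $\iota(s-t)-\iota(s+t)\ge x/2$ for $t=4\tau/x$. The integral of this difference over $s$ is at most $4tM'$. The set of such $s$ therefore has measure at most $32\tau M'/x^2$. Summing with weights $2x-1$ over $1\le x\le2M'$ proves (13).

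Let $V$ and $V'$ be the lengths of the intervals holding $k$ and $k'$ points, both multiplied by $m\lambda(k/m)$. Take $\tau=\log^2m$. By (3), w.o.p. all rescaled spacings involved are at most $\tau$. The valley next to the lowest peak is then within $\tau$ of the lowest valley. Hence w.o.p.

$$J_kJ_{k'}\le C\tau^4m^{-2}\,\omega(V,\tau)^2\,\omega(V',\tau)^2.$$

Let $\sigma=m^{-1/3-\gamma}$ and $s_1,s_2\in[0,\sigma]$. Extend the reference variables to all the indices needed. By Lemma L, the mean of the product of squared diameters changes by a factor $1+o(1)$ and a negligible additive term if the spacings are replaced by

$$A_j(1+s_1+s_2j/M),\qquad B_j(1+s_2j/M).$$

Compare with $s_1=s_2=0$. The partial sums of the rises increase by $s_1j+s_2j(j+1)/(2M)$, and those of the falls by $s_2j(j+1)/(2M)$. By Bernstein's inequality, w.o.p. the errors in these formulas are uniformly $O(\sigma M^2/m+\sigma\sqrt M\log m)=o(1)$.

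Up to constants and $o(1)$, the perturbation therefore adds $s_1j$ to $V_j$ and $(s_1+s_2d/M)j$ to $V'_j$. Absorb the errors by doubling $\tau$. Now average over $(s_1,s_2)$, and apply (13) first in $s_2$ and then in $s_1$. This gives

$$EJ_kJ_{k'}\le\frac{C\tau^4}{m^2\sigma^2}\,\frac Md\,(\tau M\log m)^2+o(1)\le Cm^{2\gamma}(\log m)^{16}\frac Md.\qquad\square$$

The main result of this section follows from the last two lemmas.

**Theorem 3.** *Let Assumption F hold and let $N$ be a regular sample from $f$. For any long range $\mathcal K$,*

$$\frac m{|\mathcal K|}\sum_{k\in\mathcal K}(\hat\theta_{k+1}-\hat\theta_k)^2=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\frac2{3v(k/m)}+o_p(1).$$

*In particular,*

$$\sum_{k/m\in\mathcal A}(\hat\theta_{k+1}-\hat\theta_k)^2\xrightarrow{p}\frac23\int_{\mathcal A}\frac{d\alpha}{v(\alpha)}.$$

*Proof.* As in Theorem 1(ii), Lemma L gives $\operatorname{Cov}(J_k,J_{k'})=o(1)$ uniformly for $|k-k'|\ge CM$. Here we use the relative error in that lemma and the boundedness of $EJ_k$. With Lemma V,

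$$\operatorname{Var}\Big(\frac1{|\mathcal K|}\sum_{k\in\mathcal K}J_k\Big)\le o(1)+\frac{Cm^{3\gamma}M\log m}{|\mathcal K|},$$

which tends to zero for small $\gamma$. Lemma Q now proves the claim for the left endpoints. The increments of the midpoints differ from theirs by $(\hat L_{k+1}-\hat L_k)/2$, which is $O(m^{-1}\log^2m)$ uniformly w.o.p. Minkowski's inequality completes the proof. □

Each increment is $O(m^{-1/3}\log m)$ w.o.p. So over any fixed interval of levels of positive length, the distance travelled by the midpoint is at least $cm^{1/3}/\log m$ with probability tending to one.

## 4. Applications

### 4.1. Shorth

Let $y_1,\dots,y_n$ be independent with a density satisfying Assumption F, and take $m=n$. Shrinking $U$ if necessary, we have $F<1$ on $U$. Condition (i) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. In the natural filtration,

$$\Lambda(y)=N[y,\infty)\,\frac{f(y)}{1-F(y)}.$$

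Binomial moment bounds give $\|\Lambda(y)-nf(y)\|_p\le C_p\sqrt n$. The sample is therefore regular, and Theorems 1–3 apply.

### 4.2. Minimum volume predictive region

With the uniform kernel and bandwidth $h_n$, the predictive interval of Polonik and Yao (2000) at $x=x_0$ is the shortest interval holding a fraction $\alpha$ of those $y_t$, $1\le t\le n$, for which $s_t=\mathbb I\{|x_t-x_0|\le h_n\}$ equals one. Let $N$ consist of these points. Put $m=nP\{s_t=1\}$, and let $f_n$ and $F_n$ be the density and distribution function of $y_t$ given $s_t=1$. We use the following conditions.

- **(a):** $z_t=(w_t,y_t)$ is a stationary Markov chain whose $\beta$-mixing coefficients decay exponentially. The component $w_t$ may be absent. Either $x_t=w_t$, or $x_t=y_{t-1}$ and $x_0\notin U$.
- **(b):** The conditional density $f$ of $y_t$ at $x_t=x_0$ satisfies Assumption F. The density of $x_t$ is continuous and positive at $x_0$, and $\sup|F_n-F|+\sup_U|f_n-f|=O(h_n^2)$. The bandwidth satisfies $h_n\asymp n^{-\vartheta}$ with $1/7<\vartheta<1$.
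- **(c):** Given $(z_{t-1},w_t,z_{t+1})$, $y_t$ has a density $p_t$. Its logarithm is finite and Lipschitz on $U_-$ and on $U_+$, with a constant $K_t$ such that $\sup_nE[K_t^p\mid s_t=1]<\infty$ for every $p$.

Condition (c) holds for stationary Gaussian first order vector autoregressions with nonsingular innovations. It also holds for $y_t=\psi(y_{t-1})+e_t$ with independent errors when $\psi$ and the log density of $e_t$ are Lipschitz.

**Proposition 1.** *Under (a)–(c), $N$ is a regular sample from $f$. The same holds without localization, that is, with $s_t\equiv1$ and $m=n$, for a stationary exponentially $\beta$-mixing Markov chain satisfying (c) whose marginal density $f$ satisfies Assumption F.*

*Proof.* Call time $t\in\mathbb Z$ *hidden at $y$* if $y_t\in U\cap(y,\infty)$. Let $\mathcal G_y$ reveal all $w_t$, which times are hidden, and $y_t$ at all other times. By (a), for large $n$ every $s_t$ is known from the outset.

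If all variables other than $y_t$ were also revealed, the point $y_t$ would have intensity

$$\Lambda^*_t(y)=\mathbb I\{y_t\in U,\ y_t\ge y\}\,p_t(y)\Big/\int_{U\cap[y,\infty)}p_t,\qquad y\in U.$$

By (c), this is at most $C(1+K_t)$ on slightly smaller intervals, which suffice for Assumption F. By the innovation theorem for point processes (Brémaud, 1981), the intensity in a smaller filtration is the conditional expectation of the intensity in a larger one. Thus, for almost every $y$,

$$\Lambda(y)=\sum_{t=1}^n\Lambda_t,\qquad\Lambda_t=s_tE[\Lambda^*_t(y)\mid\mathcal G_y].$$

On the smaller intervals, $E\Lambda(y)=mf_n(y)$ and $E\Lambda_t^p\le C_pm/n$.

By the Markov property, $\Lambda_t$ depends only on the data between the nearest unhidden times strictly before and after $t$, inclusive. Let $\ell=\lceil\log^4n\rceil$. Looking at times $\lfloor\sqrt\ell\rfloor$ apart and using mixing shows that $\ell$ consecutive times are all hidden with probability at most $Ce^{-c\sqrt\ell}$. Up to an $L_p$ error smaller than any power of $1/n$, $\Lambda_t$ is therefore a function of $z_{t-\ell},\dots,z_{t+\ell}$.

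Split the sum according to $t$ modulo $3\ell$. By Berbee's (1979) coupling, the terms within each subsequence can be replaced by independent copies, except on an event of total probability at most $n\beta_\ell$. Hölder's inequality handles that event, and Rosenthal's inequality gives

$$\|\Lambda(y)-mf_n(y)\|_p\le C_p\ell\sqrt m.$$

The same blocking gives this bound for $N(-\infty,y]-mF_n(y)$. Markov's inequality on a grid of $\lceil m\rceil$ quantiles, with monotonicity, controls the supremum over $y$. Finally, (b) implies $m\asymp n^{1-\vartheta}$ and $mh_n^2=o(m^{2/3-\epsilon})$ for small $\epsilon>0$. Without localization there is no bias. Both conditions of the definition follow. □

Within this class, neither serial dependence nor localization changes the constants $2-2\log2$ and $2/3$. The argument uses equal weights and does not cover other kernels.

### 4.3. Standard error for the midpoint

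Let $\alpha$ be an interior point of $\mathcal A$, and put $\hat k=\lceil\alpha N(\mathbb R)\rceil$. Choose deterministic integers $w$ with $m^{2/3+\gamma}\le w=o(m)$ for some $\gamma>0$. Let $\bar Q$ and $\bar L$ be the averages of $(\hat\theta_{k+1}-\hat\theta_k)^2$ and $\hat L_{k+1}-\hat L_k$ over $|k-\hat k|\le w$.

**Corollary 1.** *Under the conditions of Theorem 3,*

$$\frac{\hat\theta_{\hat k}-\theta(\alpha)}{(18\,\bar Q^2/\bar L)^{1/3}}\xrightarrow{d}\arg\max_t\{W(t)-t^2\}.$$

*Proof.* Let $k=\lceil\alpha m\rceil$. W.o.p. $|\hat k-k|\le\eta m=o(w)$, so the random range lies between two deterministic ranges of equivalent size. Theorem 3 gives $m\bar Q\to2/(3v)$ in probability. The sum defining $\bar L$ telescopes. Each length is $b-a+O(M/m)$ w.o.p., and $(b-a)'=1/\lambda$ by (1). Hence $m\bar L\to1/\lambda$, and the denominator is $(8\lambda/(mv^2))^{1/3}(1+o_p(1))$.

It remains to recover the usual cube root limit under our conditions. By (2), (3) and Bernstein's inequality, the rescaled lengths for $\hat k$ and $k$ points differ, uniformly over $|j|\le M$ and w.o.p., by

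$$\hat k-k+O(\eta M+\sqrt{\eta m}\log m)=\hat k-k+o(1/\delta).$$

The index $\hat\jmath$ of $\hat I_{\hat k}$ thus minimizes $V_j$ up to $o(1/\delta)$. Lemma W and the argmax theorem (Kim and Pollard, 1990, Theorem 2.7) give $\delta^2\hat\jmath\xrightarrow{d}\arg\min Z$. Also $\hat\theta_{\hat k}-\theta=\hat\jmath/(m\lambda)+O_p(\eta)$. By Brownian scaling,

$$m^{1/3}(\hat\theta_{\hat k}-\theta)\xrightarrow{d}(8\lambda/v^2)^{1/3}\arg\max_t\{W(t)-t^2\},$$

and the result follows. □

The standard error is computed from the neighbouring intervals alone. It requires a choice of $w$, but no estimate of a density derivative, and the same formula applies with or without localization.
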